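\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf The Sharp Trade-off Between Stability and Welfare in Federated Learning with Integer Data Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In incentive-aware federated learning, clients choose their dataset sizes through a monotone game. The equilibrium guarantees of Maleki, Raghavan, and Yousefian concern real-valued sizes, whereas clients contribute whole samples. We determine how far these guarantees extend to integer sizes. Call a profile $t$-stable if no client can gain more than $t$ per sample added or withdrawn. Consider $m$ clients with strategy intervals of length at most $W$, and a monotone $L$-Lipschitz game with condition number $\kappa\in[2,\infty]$. We construct a game in which no rounding of the selected equilibrium is $o(L\sqrt m)$-stable. Nevertheless, an $\mathcal O(L\log m)$-stable integer profile always exists. For every $t\ge 64L\ln(2m)$, the worst-case distance from the selected equilibrium to the nearest $t$-stable integer profile is
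\[
\Theta\Big(\sqrt m+\min\big\{Lm/t,\ \sqrt{\kappa m},\ \sqrt{LmW/t}\big\}\Big).
\]
The same expression governs the unavoidable welfare loss. A federated scheme attains it once $t$ exceeds a constant multiple of $L\log^{3/2}m$.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model on data held by many clients~\cite{mcmahan}, and a growing literature lets each client decide how much data to supply~\cite{blum,murhekar}. Maleki, Raghavan, and Yousefian~\cite{mry} couple federated averaging with such a participation game. Their method, \texttt{IncentFedAvg}, converges linearly to the Nash equilibrium (NE) of a strongly monotone game. In a merely monotone game, its averaged iterate drives both the NE infeasibility and the welfare gap to zero. These guarantees concern real numbers $N_{i,r}$, but the training set of client $i$ in round $r$ has size $\lceil N_{i,r}\rceil$. Rounding changes each contribution by less than one sample, yet a client's incentives respond to all $m$ changes at once. This raises three questions. (Q1) Does the equilibrium guarantee carry over to the sizes that are actually used? (Q2) How stable can an integer profile be? (Q3) How far from the selected equilibrium must a stable integer profile lie, and how much welfare is lost?

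Regarding (Q1), rounding an NE to the nearest integers changes each marginal utility by at most $L\sqrt m/2$, where $L$ is the Lipschitz constant of the game. We know of no better earlier bound under the assumptions of~\cite{mry}. For affine games, randomized rounding~\cite{rt} gives $\mathcal O(L\sqrt{\log m})$, and sharper bounds are the subject of linear discrepancy theory~\cite{bn}.

Regarding (Q2), Azrieli and Shmaya~\cite{as} obtain approximate pure equilibria by sampling from a mixed one. With two actions per client, their bound becomes $\mathcal O(L\sqrt{m\log m})$ here. Better bounds hold for anonymous or aggregative games~\cite{as,low}. Work on non-additive discrepancy~\cite{hmms,df} limits the number of fractional coordinates by a topological argument and then rounds once, which also gives a square-root bound. The partial coloring method~\cite{beck,spencer} rounds in stages, and \cite[Sec.~5]{hmms} explains why it does not apply directly to nonlinear functions.

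Regarding (Q3), the closest work is by Fabiani and Sagratella~\cite{fs}. They bound the distance between the relaxed NE and the integer equilibria, when these exist. They assume that best responses contract in a weighted block-maximum norm, which strong monotonicity does not imply. The rates for welfare-optimal equilibrium seeking in~\cite{sy,mry} concern continuous strategies.

{\bf Contributions.} (i) We construct games that satisfy the assumptions of~\cite{mry} and in which every stable integer profile is far from the selected equilibrium. This gives a lower bound for all algorithms and a negative answer to (Q1). (ii) We prove that this lower bound is tight up to an absolute constant, jointly in all parameters, whenever $t\ge64L\ln(2m)$. In particular, the attainable instability drops from $\mathcal O(L\sqrt m)$ to $\mathcal O(L\log m)$. (iii) We give a federated post-processing scheme that attains the optimal trade-off once $t$ exceeds a constant multiple of $L\log^{3/2}m$.

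\noindent{\bf Notation.} The Euclidean norm is $\|\cdot\|$, the Euclidean projection onto $X$ is $\Pi_X$, and $[m]\triangleq\{1,\ldots,m\}$. We write $x_I$ for the subvector of $x$ indexed by $I$. A \emph{rounding} of $y$ is a vector $z$ with $z_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ for all $i$. The \emph{random rounding} of $y$ has independent coordinates and mean $y$.

\section{Problem formulation}

\subsection{Monotone participation game}
There are $m\ge2$ clients. Client $i$ chooses a dataset size $N_i\in\cN_i\triangleq[N_i^{\min},N_i^{\max}]$ to minimize its utility loss $l_i(N)$, which is its cost minus its payoff. Let $\cN\triangleq\prod_i\cN_i$ and $F(N)\triangleq(\nabla_{N_i}l_i(N))_{i=1}^m$.

\begin{assumption}[Monotone data participation]\label{ass}
(i) The endpoints of each $\cN_i$ are positive integers that differ by at most an integer $W\ge1$. (ii) Each $l_i(\bullet,N_{-i})$ is differentiable and convex. (iii) For some $L>0$ and $\mu\in[0,L]$, the mapping $F$ is $L$-Lipschitz on $\cN$, and
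\[
(F(N)-F(N'))^\top(N-N')\ge\mu\|N-N'\|^2\qquad\text{for all }N,N'\in\cN.
\]
\end{assumption}

We set $\kappa\triangleq L/\mu$, with $\kappa=\infty$ in the merely monotone case $\mu=0$. As in~\cite{mry}, the \emph{selected equilibrium} $N^*$ minimizes a differentiable, strictly convex welfare loss $h$ over the set of real-valued equilibria. We let $C_H>0$ bound $\|\nabla h\|$ on $\cN$. The learning objective is $f\triangleq\sum_ip_i(N^*)f_i$, where $f_i$ is the local loss and $p_i(N)\triangleq N_i/\|N\|_1$.

\subsection{Integer participation}

\begin{definition}[Stability]
For $t\ge0$, a profile $N\in\cN$ is $t$-stable if $l_i(N)-l_i(x,N_{-i})\le t|x-N_i|$ for all $i\in[m]$ and $x\in\cN_i$. By convexity, this is equivalent to
\begin{equation}\label{stable}
F_i(N)\ge-t\ \text{ if }N_i<N_i^{\max},\qquad F_i(N)\le t\ \text{ if }N_i>N_i^{\min},\qquad i\in[m].
\end{equation}
We also use \eqref{stable} to define stability for an arbitrary mapping on a box.
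\end{definition}

The $0$-stable profiles are the equilibria. When $\mu>0$, no client can gain more than $t^2/(2\mu)$ in total at a $t$-stable profile. At an integer profile, allowing only integer deviations lowers the least admissible $t$ by at most $L/2$, since a unit step changes $F_i$ by at most $L$. Our results are stated in terms of
\[
M(t)\triangleq\min\Big\{\frac{Lm}{t},\ \sqrt{\kappa m},\ \sqrt{\frac{LmW}{t}}\Big\},\qquad \Delta(t)\triangleq\sqrt m+M(t).
\]

\noindent{\bf Examples.}

{\it Exact stability can be impossible.} On $[1,2]^2$, take the monotone mapping $F(N)=L(N_2-\frac32,\frac32-N_1)$. At each integer profile, one client violates \eqref{stable} for every $t<L/2$.

{\it Affine games have no trade-off.} If $F$ is affine, the rows of its matrix have norm at most $L$. By Hoeffding's inequality, some rounding of $N^*$ is $L\sqrt{\ln(2m)}$-stable, and it lies within distance $\sqrt m$ of $N^*$. Our lower bound therefore requires a nonlinear game.

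\section{Algorithm outline}

Algorithm~\ref{alg} converts an estimate $\hat N$ of $N^*$ into a stable integer profile. In each stage, the server rounds the current profile at random. The clients then adjust under an $\ell_1$ penalty for leaving the rounded profile, which at least halves the bound on the variance of the next rounding. The penalty is only a computational device, and the output is stable in the original game.

Given $t$, let $K\triangleq\lceil\log_2m\rceil$ and $\tau_*\triangleq16L\sqrt{\ln(2m)}$. Set $\tau_0\triangleq t/2$, $\tau_k\triangleq\tau_*$ for $k\ge1$, and
\[
v_0\triangleq\frac m4,\quad v_{k+1}\triangleq\frac{8Lv_k}{\tau_k},\qquad
\sigma_0\triangleq L,\quad \eta_k\triangleq\sigma_k+\tau_k+L,\quad\sigma_{k+1}\triangleq\eta_k+L.
\]
The inner loop uses
\[
D\triangleq W\sqrt m,\quad \nu\triangleq\frac{L}{2D},\quad \tilde\kappa\triangleq\frac{L+\nu}{\mu+\nu},\quad
\gamma\triangleq\frac{\mu+\nu}{(L+\nu)^2},\quad R\triangleq1+\lceil2\tilde\kappa^2\ln(6\tilde\kappa D)\rceil .
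\]

\begin{algorithm}[ht]
\caption{Rounding with repair}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} an estimate $\hat N\in\cN$ and a tolerance $t$
\State Server forms $y_0$ by moving each $\hat N_i$ within $1/(4\sqrt m)$ of an endpoint of $\cN_i$ to that endpoint
\For{$k=0,\ldots,K-1$}
\Repeat
\State Server broadcasts a fresh random rounding $z$ of $y_k$, and sets $w_0:=z$
\For{$r=0,\ldots,R-1$}
\State Client $i\in[m]$ computes $g_{i,r}:=F_i(w_r)+\nu(w_{i,r}-z_i)$ and sends
\State \quad $w_{i,r+1}:=\arg\min_{x\in\cN_i}\{g_{i,r}x+\frac1{2\gamma}(x-w_{i,r})^2+\eta_k|x-z_i|\}$
\State Server broadcasts $w_{r+1}$
\EndFor
\Until{$\|z-y_k\|^2\le4v_k$, \ $\|w_R-z\|_1\le v_{k+1}$, and $\mu\|w_R-y_k\|^2\le8Lv_k$}
\State $y_{k+1}:=w_R$
\EndFor
\State {\bf Output:} the last rounding $z$
\end{algorithmic}
\end{algorithm}

\section{Stability analysis}

We begin with the game behind the lower bound. In it, the marginal payoff of one client grows with the total rounding error of the others, whatever the signs of their errors.

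\begin{definition}[The game $\mathcal G_n$]
Let $n\ge2$ and $0\le\mu\le L/2$. Set $\cN_1=[1,W+1]$ and $\cN_i=[1,2]$ for $2\le i\le n$. Write $u\triangleq N_1-1$, $\xi\triangleq(N_i-\frac32)_{i=2}^n$, and $\beta\triangleq\|\xi\|$. With $\phi(u,\beta)\triangleq\max_{\lambda\in[0,1]}\{2\lambda\beta-\lambda^2u\}$, define
\[
l_1(N)\triangleq\frac\mu2u^2-\frac L5\int_0^u\phi(x,\beta)\,dx,\qquad
l_i(N)\triangleq\frac12\Big(\mu+\frac L5\Big)\Big(N_i-\frac32\Big)^2\quad(i\ge2).
\]
Thus $F(N)=\mu(u,\xi)+\frac L5(-\phi(u,\beta),\xi)$.
\end{definition}

\begin{lemma}\label{lem:game}
(i) The game $\mathcal G_n$ satisfies Assumption~\ref{ass}, with parts (ii) and (iii) valid on all of $\R^n$. Its mapping vanishes at $(1,\frac32,\ldots,\frac32)$.

\noindent(ii) If $0<t\le L\sqrt n/30$, then every $t$-stable integer profile satisfies
\[
N_1-1\ge\min\Big\{W,\ \frac{Ln}{80t},\ \frac{\sqrt{\kappa n}}{30}\Big\}.
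\]
\end{lemma}

\begin{proof}
(i) The function $\phi$ is continuous and nonincreasing in $u$, so each $l_i$ is differentiable and convex in $N_i$. Also, $\phi(0,0)=0$. Take two points $N,N'$ with $u\ge u'$, and let $\lambda$ attain the maximum at $(u,\beta)$. Then
\[
(u-u')\big(\phi(u,\beta)-\phi(u',\beta')\big)\le2\lambda(u-u')(\beta-\beta')-\lambda^2(u-u')^2\le(\beta-\beta')^2\le\|\xi-\xi'\|^2 .
\]
Hence $N\mapsto(-\phi,\xi)$ is monotone. It is $\sqrt6$-Lipschitz, because
\[
|\phi(u,\beta)-\phi(u',\beta')|\le2\|\xi-\xi'\|+|u-u'|\le\sqrt5\,\|N-N'\|.
\]
The claim follows from $\mu+\sqrt6L/5\le L$.

(ii) At an integer profile, $\beta^2=(n-1)/4\ge n/8$, so $t\le L\sqrt n/30\le L\beta/10$. We may assume $u<W$. Then \eqref{stable} gives $\frac L5\phi(u,\beta)\le t+\mu u$.

If $u\ge\beta$, the choice $\lambda=\beta/u$ gives $\phi\ge\beta^2/u$, and so $Ln/40\le tu+\mu u^2$. One of the two terms is at least $Ln/80$. Hence $u\ge Ln/(80t)$ or $u\ge\sqrt{\kappa n/80}$.

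If $u<\beta$, the choice $\lambda=1$ gives $\phi>\beta$, and so $\mu u>L\beta/10$. Hence $\mu>0$ and $u\ge\kappa\sqrt n/30\ge\sqrt{\kappa n}/30$.
\end{proof}

\subsection{Main results (Lower bounds)}

\begin{theorem}[Limits of integer participation]\label{thm:lower}
Let $m\ge2$, $W\ge1$, $\kappa\in[2,\infty]$, and $L,C_H>0$.

\noindent(i) [Distance and welfare] For every $t\ge L$, there are a game satisfying Assumption~\ref{ass} and a welfare loss $h$ such that every $t$-stable integer profile $N$ satisfies
\[
\|N-N^*\|\ge\frac{\Delta(t)}{120},\qquad h(N)-h(N^*)\ge\frac{C_H\Delta(t)}{600}.
\]

\noindent(ii) [Failure of rounding] Consider $\mathcal G_m$ with $W\ge2$ and $N^*=(1,\frac32,\ldots,\frac32)$. If $y\in\cN$ and $\|y-N^*\|\le1$, then no rounding of $y$ is $t$-stable for $t<\frac L5\sqrt{m-1}-L$.
\end{theorem}

\begin{remark}
For $\mu>0$, the iterates of \texttt{IncentFedAvg} converge to $N^*$ \cite[Lemma~4.3]{mry}. By part (ii), the dataset sizes it uses on $\mathcal G_m$ are eventually $\Omega(L\sqrt m)$-unstable, even when $\kappa=2$. No other rounding rule helps. Part (i) does not rely on multiple equilibria, since replacing $\mu=0$ by a small $\mu>0$ leaves $\Delta(t)$ unchanged.
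\end{remark}

\begin{remark}[Effect on learning]
Take $\mathcal G_m$ with $\mu=0$, $W=m$, and the same $N^*$, and let $L\le t\le L\sqrt m/30$. Since $\|N\|_1\le3m$, Lemma~\ref{lem:game} gives $p_1(N)\ge L/(240t)$ at every $t$-stable integer profile. In contrast, $p_1(N^*)\le1/m$. Let $f_1(x)=\frac12(x-1)^2$ and $f_i(x)=\frac12x^2$ for $i\ge2$. The minimizer $x_N=p_1(N)$ of $\sum_ip_i(N)f_i$ then has
\[
|\nabla f(x_N)|\ge\frac{L}{240t}-\frac1m .
\]
A server can avoid this bias by keeping the real-valued weights, as in~\cite{mry}. It then no longer weights the contributed samples equally, and the welfare loss remains.
\end{remark}

\subsection{Main results (Matching upper bounds)}

\begin{theorem}[Stable integer profiles]\label{thm:upper}
Let Assumption~\ref{ass} hold.

\noindent(i) [Existence] There is a $2L\lceil\log_2m\rceil$-stable integer profile. This part does not require monotonicity.

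\noindent(ii) [Distance and welfare] For every $t\ge64L\ln(2m)$, there is a $t$-stable integer profile $N$ with
\[
\|N-N^*\|\le8\Delta(t),\qquad h(N)-h(N^*)\le8C_H\Delta(t).
\]
\end{theorem}

\begin{theorem}[Federated computation]\label{thm:alg}
Consider Algorithm~\ref{alg} under Assumption~\ref{ass}. Suppose $\|\hat N-N^*\|\le1/(4\sqrt m)$ and $t\ge36L\lceil\log_2m\rceil\sqrt{\ln(2m)}$.

\noindent(i) [Error bounds] The algorithm terminates almost surely. Its output is a $t$-stable integer profile that satisfies both bounds of Theorem~\ref{thm:upper}(ii).

\noindent(ii) [Communication complexity] The expected number of rounds is
\[
\mathcal O\big(\min\{\kappa^2,mW^2\}\log m\,\log(mW)\big),
\]
and each client sends at most one scalar per round.
\end{theorem}

For $\mu>0$, \texttt{IncentFedAvg} supplies the input $\hat N$ in $\mathcal O(\kappa^2\log(mW))$ rounds. For $\mu=0$, its averaged iterate does so eventually \cite[Lemmas~4.3 and~4.4]{mry}.

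\begin{remark}
For merely monotone games with $W\ge m$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
t\times(\text{worst-case welfare gap})=\Theta(C_HLm),\qquad 64L\ln(2m)\le t\le L\sqrt m .
\]
Thus stability and welfare, which improve together for real-valued profiles, trade off against each other for integer ones.
\end{remark}

\begin{remark}
The distance bound needs monotonicity. In $\mathcal G_m$ with $\mu=0$, replace $F_1$ by $\epsilon u-L\beta/5$, where $0<\epsilon\le L/2$. The game remains $L$-Lipschitz and convex in each own strategy, and its only NE has $u=0$. For $t\le L\sqrt m/30$, every $t$-stable integer profile has $u\ge\min\{W,L\sqrt m/(30\epsilon)\}$. This is unbounded for fixed $m$, $L$, and $t$.
\end{remark}

\subsection{Analysis}

The upper bounds rest on two lemmas. The first produces stable integer points without controlling their location. Its proof is in the Appendix.

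\begin{lemma}[Integer fixed points]\label{lem:fixed}
Let $n\ge2$, and let $\mathcal B\subset\R^n$ be a compact box with integer endpoints, possibly with sides of length zero. If $G:\mathcal B\to\R^n$ is $L$-Lipschitz, then some integer point of $\mathcal B$ is $2L\lceil\log_2n\rceil$-stable for $G$.
\end{lemma}

The second lemma controls the location. It says that after a random rounding, the clients cannot move far in $\ell_1$ against a moderate per-sample penalty. The Gaussian step is the standard vector-contraction argument (cf.~\cite{maurer}). It uses the Sudakov--Fernique inequality \cite[Thm.~7.2.11]{vershynin}: if two centered Gaussian processes satisfy $\E(A_d-A_{d'})^2\le\E(B_d-B_{d'})^2$ for all $d,d'$, then $\E\sup_dA_d\le\E\sup_dB_d$.

\begin{lemma}[Localization]\label{lem:local}
Let Assumption~\ref{ass} hold, let $y\in\cN$ be $\sigma$-stable, and let $\tau\ge\tau_*$. Let $z$ be the random rounding of $y$, and suppose $\E\|z-y\|^2\le v$ with $v>0$. With probability at least $1/2$, we have $\|z-y\|^2\le4v$, and every $w\in\cN$ with
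\begin{equation}\label{push}
F(w)^\top(z-w)\ge(\sigma+\tau)\|z-w\|_1
\end{equation}
satisfies $\|w-z\|_1\le8Lv/\tau$ and $\mu\|w-y\|^2\le8Lv$.
\end{lemma}

\begin{proof}
Let $e\triangleq z-y$ and $\Lambda\triangleq8Lv/\tau$. Define
\[
\omega(x)\triangleq\max_{\|d\|_1\le\Lambda}x^\top\big(F(\Pi_\cN[y+d])-F(y)\big).
\]
This function is nonnegative, convex, and positively homogeneous. The $e_i$ are independent, centered, and bounded by one. So $e$ can be coupled with a uniform sign vector $\varepsilon$ such that $\E[\varepsilon\mid e]=e$. A standard Gaussian vector $g$ satisfies $\E[g\mid\operatorname{sign}g]=\sqrt{2/\pi}\operatorname{sign}g$. Applying Jensen's inequality twice, and then the Sudakov--Fernique inequality with $B_d=Lg^\top d$, we obtain
\[
\E\,\omega(e)\le\sqrt{\pi/2}\;\E\,\omega(g)\le\sqrt{\pi/2}\;L\Lambda\,\E\|g\|_\infty\le L\Lambda\sqrt{\pi\ln(2m)}\le\frac{\tau\Lambda}8=Lv .
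\]
By Markov's inequality, with probability at least $1/2$ we have both $\omega(e)<4Lv$ and $\|e\|^2<4v$. Fix such an outcome.

If $z_i>w_i$ for some $w\in\cN$, then $z_i>N_i^{\min}$. Since rounding fixes integers, $y_i>N_i^{\min}$, and so $F_i(y)\le\sigma$. The case $z_i<w_i$ is symmetric. Therefore $F(y)^\top(z-w)\le\sigma\|z-w\|_1$ for all $w\in\cN$.

Let $w$ satisfy \eqref{push}, put $d\triangleq w-z$, and suppose first that $\|d\|_1\le\Lambda$. Since $\|w-\Pi_\cN[y+d]\|\le\|e\|$, we have
\begin{align*}
(\sigma+\tau)\|d\|_1&\le F(y)^\top(z-w)+(F(w)-F(y))^\top(y-w)+(F(w)-F(y))^\top e\\
&\le\sigma\|d\|_1-\mu\|w-y\|^2+L\|e\|^2+\omega(e).
\end{align*}
It follows that
\begin{equation}\label{key}
\tau\|d\|_1+\mu\|w-y\|^2<8Lv=\tau\Lambda .
\end{equation}
It remains to exclude $\|d\|_1>\Lambda$. In that case, let $\alpha\triangleq\Lambda/\|d\|_1$ and $w'\triangleq z+\alpha d\in\cN$. Monotonicity gives $F(w')^\top d\le F(w)^\top d$, so
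\[
F(w')^\top(z-w')\ge\alpha F(w)^\top(z-w)\ge(\sigma+\tau)\Lambda .
\]
Thus $w'$ satisfies \eqref{push} with $\|w'-z\|_1=\Lambda$, which contradicts \eqref{key}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
(i) Write $M=M(t)$. Suppose first that $M\le30\sqrt m$. Take $\mathcal G_m$ and $N^*=(1,\frac32,\ldots,\frac32)$. Every integer profile has $\|N-N^*\|\ge\sqrt{m/8}\ge\Delta(t)/88$.

Suppose next that $M>30\sqrt m$. Then both $m$ and $Wt/L$ exceed $900t^2/L^2$. Let $n\triangleq\min\{m,\lceil Wt/L\rceil\}$. Since $t\ge L$, we have
\[
n\ge2,\qquad t\le L\sqrt n/30,\qquad W\ge Ln/(2t).
\]
Take $\lfloor m/n\rfloor\ge m/(2n)$ independent copies of $\mathcal G_n$. Give each remaining client the interval $[1,2]$ and the loss $\frac\mu2(N_i-1)^2$. Let $N^*$ equal $(1,\frac32,\ldots,\frac32)$ on each copy and $1$ elsewhere. Assumption~\ref{ass} holds, and $F(N^*)=0$. Applying Lemma~\ref{lem:game}(ii) to each copy gives
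\[
\|N-N^*\|\ge\sqrt{\frac m{2n}}\,\min\Big\{\frac{Ln}{80t},\frac{\sqrt{\kappa n}}{30}\Big\}
\ge\frac1{114}\min\Big\{\frac{L\sqrt{mn}}t,\sqrt{\kappa m}\Big\}\ge\frac M{114}\ge\frac{\Delta(t)}{120}.
\]
Here we used $n\ge\min\{m,Wt/L\}$ and $\Delta(t)\le31M/30$.

In both cases, take $h(N)\triangleq C_H\sqrt{1+\|N-N^*\|^2}$. It is strictly convex, has gradient norm at most $C_H$, and selects $N^*$. Every integer profile has $\|N-N^*\|\ge\frac12$, and $\sqrt{1+x^2}-1\ge x/5$ for $x\ge\frac12$. This proves the welfare bound.

(ii) A rounding $N$ of $y$ has $u\le1<W$ and $2\beta=\sqrt{m-1}$. Since $\phi\ge2\beta-u$,
\[
-F_1(N)\ge\tfrac L5(\sqrt{m-1}-1)-\mu\ge\tfrac L5\sqrt{m-1}-L .
\]
The claim follows from \eqref{stable}.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:upper}.}
Part (i) is Lemma~\ref{lem:fixed} with $G=F$.

(ii) Apply Lemma~\ref{lem:local} with $y=N^*$, $\sigma=0$, $\tau=t/4\ge\tau_*$, and $v=m/4$. Fix a rounding $z$ for which its conclusion holds. We construct a $t$-stable integer profile that satisfies \eqref{push}.

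Split each deviation from $z$ into an increase $a_i\in[0,N_i^{\max}-z_i]$ and a decrease $b_i\in[0,z_i-N_i^{\min}]$. Then $N\triangleq z+a-b\in\cN$. On this box in $\R^{2m}$, the mapping
\[
G(a,b)\triangleq\big(F(N)+\tfrac t2\mathbf 1,\ -F(N)+\tfrac t2\mathbf 1\big)
\]
is $2L$-Lipschitz. By Lemma~\ref{lem:fixed}, it has a $\theta$-stable integer point $(a,b)$, where $\theta\triangleq4L\lceil\log_2(2m)\rceil\le t/4$. At this point,
\begin{align*}
a_i>0&\ \Rightarrow\ F_i(N)\le-t/4,& a_i<N_i^{\max}-z_i&\ \Rightarrow\ F_i(N)\ge-3t/4,\\
b_i>0&\ \Rightarrow\ F_i(N)\ge t/4,& b_i<z_i-N_i^{\min}&\ \Rightarrow\ F_i(N)\le3t/4.
\end{align*}
If $N_i<N_i^{\max}$, then $a_i<N_i^{\max}-z_i$ or $b_i>0$. In either case, $F_i(N)\ge-t$. The other half of \eqref{stable} is symmetric, so $N$ is $t$-stable.

Moreover, $N_i>z_i$ implies $a_i>0$, and $N_i<z_i$ implies $b_i>0$. Hence $F(N)^\top(z-N)\ge\frac t4\|z-N\|_1$, and Lemma~\ref{lem:local} yields
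\[
\|z-N^*\|\le\sqrt m,\qquad\|N-z\|_1\le8Lm/t,\qquad\mu\|N-N^*\|^2\le2Lm .
\]
Since $\|N-z\|\le\min\{\|N-z\|_1,\sqrt{W\|N-z\|_1}\}$, we get $\|N-N^*\|\le\sqrt m+8M(t)$. The welfare bound follows because $h$ is $C_H$-Lipschitz on $\cN$.\qed

\section{Conclusions}

We determined, up to absolute constants, the distance and welfare that stable integer participation costs in a monotone game, for every tolerance $t\ge64L\ln(2m)$. Rounding the equilibrium can leave an instability of order $L\sqrt m$. Logarithmic instability is always attainable, but it can require one client to change its contribution by a nearly linear number of samples. These are worst-case statements, and the constants have not been optimized. The smallest tolerance at which a stable integer profile always exists lies between $L/2$ and $2L\lceil\log_2m\rceil$. We do not know whether it is bounded by a constant multiple of $L$.

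\section*{APPENDIX}

\subsection*{A. Integer fixed points}

The next proof halves the number of fractional coordinates in each step, as in partial coloring~\cite{beck,spencer}. It bounds that number by a dimension count, in the spirit of~\cite{hmms,df}. To handle nonlinearity, the induction is carried out on mappings instead of points. The largest rounding errors of each step are added to a mapping, and Brouwer's theorem cancels all of them at the end.

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:fixed}.}
By scaling, assume $L=1$. Let $q\triangleq\lceil\log_2n\rceil$.

\emph{Step 1: Removing the box.} Consider the normal map~\cite{robinson}
\[
\Phi(y)\triangleq G(\Pi_{\mathcal B}[y])+y-\Pi_{\mathcal B}[y],\qquad y\in\R^n .
\]
It is $\sqrt2$-Lipschitz, because the projection is firmly nonexpansive. Also, $c\triangleq\sup_y\|\Phi(y)-y\|$ is finite. It suffices to find $x\in\Z^n$ with $\|\Phi(x)\|_\infty\le2q$. Indeed, $z\triangleq\Pi_{\mathcal B}[x]$ is then an integer point. If $z_i$ is below its upper endpoint, then $x_i\le z_i$, so $G_i(z)\ge\Phi_i(x)\ge-2q$. The other condition is symmetric.

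\emph{Step 2: The inductive claim.} Let $\mathcal K$ be the closed ball of radius $c+q\sqrt n$ about the origin. We show that for $j=0,\ldots,q-1$ and $s=2^{q-1-j}$, there are Lipschitz mappings $U,Y:\mathcal K\to\R^n$ and a number $\delta>0$ such that the following hold for every $y\in\mathcal K$.
\begin{itemize}
\item[(a)] $\|U(y)-y\|\le c+j\sqrt n$.
\item[(b)] If at most $s$ coordinates of $U(y)$ exceed $\delta$ in absolute value, then $Y(y)$ has at most $2s$ noninteger coordinates and $\|\Phi(Y(y))-U(y)\|_\infty\le2j$.
\end{itemize}
For $j=0$ we have $2s\ge n$, so we may take $U=\Phi$, $Y(y)=y$, and $\delta=1$. Now assume the claim for some $j<q-1$. Then $s$ is even and $s<n$.

\emph{Step 3: Generic rounding thresholds.} For $I,J\subseteq[n]$ with $|I|=s+1$ and $|J|=n-s$, let
\[
E_{I,J}\triangleq\{(U_J(y),\,Y_I(y)+k): y\in\mathcal K,\ k\in\Z^I\}\subset\R^{n+1}.
\]
A Lipschitz image of $\mathcal K\subset\R^n$ in $\R^{n+1}$ is compact and has Lebesgue measure zero. The set $E_{I,J}$ is a locally finite union of translates of such an image, so it is closed and has measure zero. Put $\epsilon\triangleq\min\{\delta/2,0.1\}$. We can therefore choose $a\in(-\epsilon,\epsilon)^n$ and $b\in(0.4,0.6)^n$ such that $(a_J,b_I)\notin E_{I,J}$ for all $I,J$. Choose $\delta'\in(0,\epsilon]$ smaller than each of the finitely many $\ell_\infty$ distances from $(a_J,b_I)$ to $E_{I,J}$. This choice gives the following property.
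\begin{itemize}
\item[($*$)] If at most $s$ coordinates of $U(y)-a$ exceed $\delta'$ in absolute value, then $Y_i(y)$ is within $\delta'$ of $b_i+\Z$ for at most $s$ indices $i$.
\end{itemize}

\emph{Step 4: The new mappings.} For $k\in\Z$ and $x\in[0,1]$, define
\[
\rho_i(k+x)\triangleq k+\Pi_{[0,1]}\Big[\frac{x-b_i+\delta'}{2\delta'}\Big].
\]
The function $\rho_i$ is Lipschitz, fixes the integers, and moves each number by at most $0.6$. Its value is an integer unless its argument is within $\delta'$ of $b_i+\Z$.

For $\zeta\in\R^n$, let $\ell(\zeta)$ be the $(s/2+1)$-th largest of the numbers $|\zeta_i|$, and let
\[
S_i(\zeta)\triangleq\operatorname{sign}(\zeta_i)\max\{|\zeta_i|-\ell(\zeta),0\}.
\]
The mapping $S$ is Lipschitz, and $S(\zeta)$ has at most $s/2$ nonzero coordinates. Further,
\[
\|S(\zeta)\|\le\|\zeta\|,\qquad\|\zeta-S(\zeta)\|_\infty\le\ell(\zeta)\le\|\zeta\|/\sqrt{s/2}.
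\]
Define the Lipschitz mappings
\[
Y'_i(y)\triangleq\rho_i(Y_i(y)),\qquad\zeta(y)\triangleq\Phi(Y'(y))-\Phi(Y(y)),\qquad U'(y)\triangleq U(y)-a+S(\zeta(y)).
\]
We verify the claim for $j+1$ with $U'$, $Y'$, and $\delta'$. Property (a) holds because
\[
\|U'(y)-U(y)\|\le(0.1+0.6\sqrt2)\sqrt n\le\sqrt n.
\]
For (b), suppose at most $s/2$ coordinates of $U'(y)$ exceed $\delta'$ in absolute value. Then at most $s$ coordinates of $U(y)-a$ do so. By ($*$), $Y'(y)$ has at most $s$ noninteger coordinates.

Since $\delta'+\|a\|_\infty\le\delta$, the hypothesis of (b) at level $j$ also holds at $y$. So $Y(y)$ and $Y'(y)$ differ in at most $2s$ coordinates, and $\|\zeta(y)\|\le\sqrt2\cdot0.6\sqrt{2s}=1.2\sqrt s$. From the identity
\[
\Phi(Y')-U'=(\Phi(Y)-U)+a+(\zeta-S(\zeta)),
\]
we obtain $\|\Phi(Y'(y))-U'(y)\|_\infty\le2j+0.1+1.2\sqrt2\le2(j+1)$. This completes the induction.

\emph{Step 5: Conclusion.} Take $j=q-1$, so that $s=1$. By (a), $y\mapsto y-U(y)$ maps $\mathcal K$ continuously into itself. Brouwer's theorem gives a point $y$ with $U(y)=0$. By (b), $Y(y)$ has at most two noninteger coordinates, and $\|\Phi(Y(y))\|_\infty\le2(q-1)$. A nearest integer point $x$ is within distance $1/\sqrt2$ of $Y(y)$. Hence $\|\Phi(x)\|_\infty\le2q-1$.\qed

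\subsection*{B. Federated computation}

\noindent{\bf Proof of Theorem~\ref{thm:alg}.}
The assumption on $t$ gives $t/2\ge K(\tau_*+2L)$. In particular, $\tau_k\ge\tau_*\ge16L$ for all $k$. Hence $v_{k+1}\le v_k/2$ and $v_K\le1/4$.

\emph{Initialization.} We have $\|y_0-N^*\|\le\frac1{4\sqrt m}+\frac14\le\frac12$. Whenever $N_i^*$ is an endpoint of $\cN_i$, the $i$th coordinate of $y_0$ is the same endpoint. Since $N^*$ is $0$-stable, $y_0$ is $\sigma_0$-stable. Its random rounding has total variance at most $v_0$.

\emph{Inner loop.} The mapping $\tilde F(w)\triangleq F(w)+\nu(w-z)$ is $(\mu+\nu)$-strongly monotone and $(L+\nu)$-Lipschitz. The update composes $w\mapsto w-\gamma\tilde F(w)$ with a nonexpansive proximal mapping. It is therefore a contraction with factor $\sqrt{1-\tilde\kappa^{-2}}$. As $\cN$ has diameter at most $D$, the choice of $R$ gives $\|w_R-w_{R-1}\|\le1/(6\tilde\kappa)$.

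The optimality condition of the last update reads
\[
F(w_R)+\psi+\eta_k\chi+\pi=0 .
\]
Here $\chi$ is a subgradient of $\|\cdot\|_1$ at $w_R-z$, the vector $\pi$ lies in the normal cone of $\cN$ at $w_R$, and
\[
\psi\triangleq\nu(w_R-z)+\tilde F(w_{R-1})-\tilde F(w_R)+(w_R-w_{R-1})/\gamma .
\]
Since $L+\nu\le3L/2$ and $\tilde\kappa\ge1$, we have $\|\psi\|\le\frac L2+\frac{(L+\nu)(1+\tilde\kappa)}{6\tilde\kappa}\le L$. Thus $w_R$ is $\sigma_{k+1}$-stable. Taking the inner product of the optimality condition with $z-w_R$ gives
\[
F(w_R)^\top(z-w_R)\ge(\eta_k-L)\|z-w_R\|_1=(\sigma_k+\tau_k)\|z-w_R\|_1 .
\]

\emph{Stages.} Suppose $y_k$ is $\sigma_k$-stable and its random rounding has total variance at most $v_k$. By Lemma~\ref{lem:local}, each attempt is accepted with probability at least $1/2$. The accepted profile $y_{k+1}$ is $\sigma_{k+1}$-stable and lies within $\ell_1$ distance $v_{k+1}$ of an integer point. The variance of the random rounding of a number is at most its distance to $\Z$. So the hypothesis holds at stage $k+1$.

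The expected number of attempts is at most $2K$, and each takes $\mathcal O(R)$ rounds. Since $\tilde\kappa\le\min\{\kappa,2D+1\}$, this proves termination and part (ii).

\emph{Stability.} The output satisfies $\|z-y_K\|_1\le1/4$. Hence $z$ is at an endpoint in every coordinate in which $y_K$ is at that endpoint. It follows that $z$ is $(\sigma_K+L/4)$-stable, and
\[
\sigma_K+L/4=5L/4+t/2+(K-1)\tau_*+2KL\le t .
\]

\emph{Distance.} The acceptance test gives
\[
\|y_{k+1}-y_k\|\le2\sqrt{v_k}+\min\big\{v_{k+1},\ \sqrt{8\kappa v_k},\ \sqrt{Wv_{k+1}}\big\}.
\]
We sum over $k$, using $v_0=m/4$, $v_1=4Lm/t$, and $\sum_{k\ge0}2^{-k/2}<3.5$. This yields
\[
\|z-N^*\|\le\tfrac34+3.5\sqrt m+\min\big\{8Lm/t,\ 5\sqrt{\kappa m},\ 7\sqrt{LmW/t}\big\}\le8\Delta(t).
\]
The welfare bound follows because $h$ is $C_H$-Lipschitz on $\cN$.\qed

\end{document}
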